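\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MF}{\mathcal{F}}
\newcommand{\MN}{\mathcal{N}}
\newcommand{\MP}{\mathcal{P}}
\newcommand{\MR}{\mathcal{R}}
\newcommand{\ME}{\mathcal{E}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\MZ}{\mathcal{Z}}
\newcommand{\Hol}{\mathcal{C}^m}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Eapp}{\mathcal{E}_{\mathrm{approx}}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assume}{Assumption}
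\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Spurious Edges and Sharp Rates for Neural Estimators of\\ Covariate-dependent Graphical Models under Non-smooth Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Zhang and Michailidis (2025) estimate a covariate-dependent graphical model by nodewise regression with neural network coefficients. For a Lipschitz, strongly convex loss and $m$-smooth coefficients of a $q$-dimensional covariate, they obtain the rate $n^{-m/(m+q)}$, which is slower than the classical $n^{-2m/(2m+q)}$. We show that the slower exponent is exact for their estimator. For each sample size, one distribution forces it on every empirical risk minimizer, simultaneously for all depths and widths above fixed constants. The cause is a spurious edge: an approximation error of size $\xi$ on one edge produces a fitted coefficient of size $\sqrt{\xi}$ between two conditionally independent nodes. We also determine what other estimators can gain. Up to logarithms, the minimax rate is $n^{-\min\{2m/(2m+q),\,m/q\}}$, and a constrained network attains it. Both exponents are obtained for the whole scale of losses between Lipschitz and smooth.
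\end{abstract}

\section{Introduction}

A covariate-dependent graphical model describes how the dependence among the coordinates of $\bx\in\R^p$ changes with an observed covariate $\bz\in\R^q$. Its nodewise form is
\begin{equation}\label{eq:model}
x_j=\sum\nolimits_{k\neq j}\beta^*_{jk}(\bz)x_k+\varepsilon_j,\qquad j=1,\dots,p,
\end{equation}
and the function $\beta^*_{jk}$ is read as the weight of the edge $(j,k)$.

\citet{lin2025}, henceforth LZM, fit the edge weights with deep ReLU networks by empirical risk minimization (ERM). Their theory covers every Lipschitz and strongly convex loss. At this generality, their bound on the \emph{squared} coefficient error is \emph{linear} in the approximation error of the network class. It yields the rate $n^{-m/(m+q)}$ for $m$-smooth weights (their Theorem~2). They recover the classical rate $n^{-2m/(2m+q)}$ of \citet{stone1982} when the loss also has a Lipschitz derivative (their Theorem~3).

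The linear term looks like an artifact of passing through the excess risk. If each weight can be approximated uniformly within $\xi$, one would expect the fitted weights to be within $O(\xi)$ of the truth in large samples. We show that this expectation is false. We then answer two questions: how far the rate can be improved by changing the architecture, and how far by changing the estimator.

\subsection{Related Work}

\paragraph{Covariate-dependent graphical models.} Earlier estimators smooth over a scalar covariate \citep{zhou2010,kolar2010} or take the weights to be linear in $\bz$ \citep{zhang2023}. They use the Gaussian likelihood or the squared loss, so the question studied here does not arise.

\paragraph{Network estimators with general losses.} \citet{kohler2021} obtain the classical rate, up to logarithms, for the squared loss. \citet{farrell2021} allow other losses, provided that the excess risk is comparable to the squared $L_2$ distance from both sides. Without an upper comparison, \citet{shen2021} bound the approximation part of the excess risk linearly, as LZM do. These are all upper bounds.

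The closest lower bound known to us is that of \citet{fan2024}. They show that their rates for Huber and least squares networks under heavy-tailed noise are sharp over depths and widths. We borrow their plan of treating small networks through approximation and large networks through their ability to fit noise. Their loss is smooth, and the approximation error enters the $L_2$ error without amplification. Our data are bounded, and amplification is the source of the slow rate.

\paragraph{Minimax rates for large classes.} An elbow at $m=q/2$ is familiar from bounds for minimum contrast estimators \citep{birge1993}. For the squared loss, \citet{rakhlin2017} show that such an elbow affects the minimax regret under misspecification, but is absent when the regression function belongs to the class. Here the target does belong to the class, and the elbow persists for the coefficient error of every estimator. Table~\ref{tab:rates} compares the exponents.

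\begin{table}[ht]
\centering\small
\caption{Exponents of $1/n$ for the squared coefficient error and the excess risk, ignoring logarithms. The index $\nu$ measures the smoothness of the loss (Assumption~\ref{as:loss}). The last column was known.}\label{tab:rates}
\begin{tabular}{lccc}
\toprule
& Lipschitz loss ($\nu=1$) & $1<\nu<2$ & smooth loss ($\nu=2$)\\
\midrule
Upper bound of LZM & $\frac{m}{m+q}$ & $\frac{m}{m+q}$ & $\frac{2m}{2m+q}$\\[5pt]
Network ERM, best architecture & $\frac{m}{m+q}$ & $\frac{\nu m}{\nu m+q}$ & $\frac{2m}{2m+q}$\\[5pt]
Best estimator & $\frac{2m}{2m+q}\wedge\frac mq$ & $\frac{2m}{2m+q}\wedge\frac{\nu m}{2(\nu-1)m+q}$ & $\frac{2m}{2m+q}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Techniques.} Several ingredients of our proofs are classical. Approximation lower bounds in terms of pseudo-dimension go back to \citet{maiorov1999}. Square-root stability of minimizers under quadratic growth is standard in perturbation analysis \citep{bonnans2000}. Smoothing bias is known to leak into a parametric coefficient in partially linear models \citep{rice1986}. Our minimax construction is an incidental parameter problem in the sense of \citet{neyman1948}, and we analyze it with moment-matching priors \citep{lepski1999,cai2011}.

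\subsection{Our Contributions}

\begin{itemize}
\item For every hypothesis class of finite pseudo-dimension that contains the constants, we construct a model in which approximation error is amplified and moved onto an absent edge (Theorem~\ref{thm:edge}). The error appears in every fit whose training loss is no worse than that of the best covariate-free model. Hence the dependence on the approximation error in Theorem~1 and Corollaries~1 and~2 of LZM is sharp.
\item We find the exact exponent of network ERM when depth and width are chosen optimally, even with knowledge of the truth (Theorem~\ref{thm:erm}). For Lipschitz losses it equals the exponent in Theorem~2 of LZM.
\item We find the minimax exponent (Theorem~\ref{thm:minimax}). It is strictly larger than the ERM exponent for all $m$, $q$ and $\nu<2$.
\end{itemize}
The new work is in the lower bounds. The matching upper bounds use standard empirical process tools.

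\section{Nodewise Estimation with a General Loss}

Fix $p\ge4$, $q\ge1$ and $m>0$. We observe $n$ i.i.d.\ copies $(\bx^i,\bz^i)$ of $(\bx,\bz)\in[-1,1]^p\times[0,1]^q$. For a loss $\ell$, the target coefficients are
\begin{equation}\label{eq:target}
\bbeta_j^*(\bz):=\arg\min\nolimits_{\bb\in\R^{p-1}}\E\big[\ell(\langle\bb,\bx_{-j}\rangle;x_j)\,\big|\,\bz\big].
\end{equation}
For $\bff=(f_k)_{k\ne j}$, let $\MR_j(\bff):=\E\,\ell(\langle\bff(\bz),\bx_{-j}\rangle;x_j)$. Write $\MR_{j,n}$ for its empirical version and $\ME_j(\bff):=\MR_j(\bff)-\MR_j(\bbeta_j^*)$. The excess risk and the coefficient error are
\[
\ME(\bbeta):=\frac1p\sum_{j}\ME_j(\bbeta_j),\qquad
\Err(\bbeta):=\frac1p\sum_{j}\E_{\bz}\|\bbeta_j(\bz)-\bbeta_j^*(\bz)\|_2^2 .
\]

A hypothesis class $\MF$ is a pointwise measurable class of functions $[0,1]^q\to[-1,1]$. Its pseudo-dimension is $d_P(\MF)$, and its approximation error is $\Eapp(\MF):=\max_{j\neq k}\inf_{f\in\MF}\|f-\beta^*_{jk}\|_\infty$. As in the theory of LZM, each weight ranges over $\MF$, so the empirical risk separates over nodes. We call $\widehat\bbeta\in\MF^{p(p-1)}$ an \emph{ERM over $\MF$} if
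\[
\MR_{j,n}(\widehat\bbeta_j)\le\inf\nolimits_{\bff\in\MF^{p-1}}\MR_{j,n}(\bff)+1/n\qquad\text{for all }j.
\]
This includes all exact minimizers. Finally, $\MN(H,r)$ is the class of fully connected ReLU networks with $H$ hidden layers of width $r$, with output clipped to $[-1,1]$.

\section{Theoretical Results}

\subsection{Preliminaries and A Road Map}

\paragraph{Definitions.} Let $\Hol$ be the unit H\"older ball of order $m$ on $\R^q$, restricted to $[0,1]^q$. Thus all partial derivatives of order at most $\lceil m\rceil-1$ are bounded by one, and those of the top order are H\"older with exponent $m-\lceil m\rceil+1$ and constant one. The positive constants $c,C$, and those implied by $\lesssim$, $\gtrsim$ and $\simeq$, depend only on $p,q,m$ and the loss.

\paragraph{Assumptions.} We use the conditions of LZM, with one added index for the smoothness of the loss.

\begin{assume}[On the loss]\label{as:loss}
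For $|y|\le1$, the function $\ell(\cdot\,;y)$ is $\alpha$-strongly convex, and it is $L$-Lipschitz on $[-3p,3p]$. For some $\nu\in[1,2]$ and $\lambda>0$,
\[
\ell(u+d;y)+\ell(u-d;y)-2\ell(u;y)\le\lambda|d|^\nu\qquad\text{whenever } u\pm d\in[-3p,3p].
\]
\end{assume}

\begin{assume}[On the distribution]\label{as:dist}
Almost surely, $\E[\bx|\bz]=0$ and $\E[\bx\bx^\top|\bz]\succeq I/20$. Each $\beta^*_{jk}$ has a version in $\Hol$. We write $\MP$ for the set of such distributions.
\end{assume}

All lower bounds use the loss
\begin{equation}\label{eq:rho}
\ell(u;y)=\rho_\nu(u-y),\qquad \rho_\nu(t):=t^2+|t|^\nu,\qquad 1\le\nu<2,
\end{equation}
which satisfies Assumption~\ref{as:loss} with index $\nu$.

\begin{remark}
For $\nu=1$, the last condition in Assumption~\ref{as:loss} follows from the Lipschitz property. This is the setting of Theorem~2 of LZM, after rescaling the loss on the bounded range of predictions. The case $\nu=2$ corresponds to their Theorem~3. Definition~\eqref{eq:target} expresses the optimality of $\bbeta^*$ used in their proofs. Our examples are invariant under $\bx\mapsto-\bx$, so they also satisfy $\E\varepsilon_j=0$ and the moment identity in Assumption~2 of LZM, with $\rho_1'(0):=0$.

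Under Assumption~\ref{as:dist}, $\Err$ is equivalent to the weighted error used by LZM, and strong convexity gives $\Err\lesssim\ME$. We therefore prove upper bounds for $\ME$ and lower bounds for $\Err$.
\end{remark}

The central example works as follows. On part of the sample, $x_1=g(\bz)x_2$ holds exactly, where $g$ has amplitude $\xi$ and oscillates too fast for $\MF$. Missing $g$ costs about $\xi^\nu$ there, because the residual sits where the loss is least smooth. On the same observations, a third node equals $g(\bz)x_2/a$. A \emph{constant} weight $a$ on the edge $(1,3)$ removes this cost, and it adds only $O(a^2)$ on the other observations. The trade is favorable up to $a\simeq\xi^{\nu/2}$, which gives Theorem~\ref{thm:edge}.

A network large enough to follow $g$ also fits noise, and this gives Theorem~\ref{thm:erm}. For Theorem~\ref{thm:minimax}, we use the same amplification to make $\beta^*_{13}$ an oscillating function of a local nuisance parameter that cannot be estimated accurately.

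\subsection{Main Results}

\begin{thm}[A spurious edge]\label{thm:edge}
For the loss \eqref{eq:rho}, there are $c,C>0$ with the following property. Let $\MF$ contain the constants in $[-1,1]$, and suppose that
\[
d_P(\MF)\le D,\qquad D\ge C,\qquad n/\log n\ge CD^{1+\nu m/q}.
\]
Then there are a set $\MZ_0$ of volume $2^{-q}$ and a distribution in $\MP$, not depending on $n$ and with $\bz$ uniform on $[0,1]^q$, such that:
\begin{enumerate}
\item[(i)] $\beta^*_{13}\equiv\beta^*_{31}\equiv0$, and $\Eapp(\MF)\simeq\max_{j\ne k}\|\beta^*_{jk}\|_\infty\simeq D^{-m/q}$.
\item[(ii)] For $\bz\in\MZ_0$, the nodes $x_1$ and $x_3$ are independent given $\bz$ and the other nodes, and $\varepsilon_1$ is symmetric given $(\bx_{-1},\bz)$.
\item[(iii)] With probability at least $1-1/n$, every $\widehat\bbeta_1\in\MF^{p-1}$ with $\MR_{1,n}(\widehat\bbeta_1)\le\min_{\bb\in[-1,1]^{p-1}}\MR_{1,n}(\bb)+1/n$ satisfies
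\[
\Prob_{\bz}\big\{\bz\in\MZ_0,\ \widehat\beta_{13}(\bz)>cD^{-\nu m/(2q)}\big\}\ge2^{-q-3}.
\]
\end{enumerate}
The statement also holds with $\bz$ uniform on $\MZ_0$, or on a regular grid of $K\simeq D$ points in $\MZ_0$.
\end{thm}

Part (iii) does not require exact optimization, and it persists as $n\to\infty$. It has the following consequences.

\begin{cor}[Sharpness of the bounds of LZM]\label{cor:sharp}
Let $\nu=1$. In the setting of Theorem~\ref{thm:edge}, with probability at least $1-1/n$, every ERM over $\MF$ has these properties.
\begin{enumerate}
\item[(a)] $\ME(\widehat\bbeta)\gtrsim\Err(\widehat\bbeta)\gtrsim\Eapp(\MF)$.
\item[(b)] Put $\bar\beta:=\max_{j\ne k}\|\beta^*_{jk}\|_\infty$ and $\underline\beta:=cD^{-m/(2q)}$, so that all edges are weak and the margin is $\underline\beta-\bar\beta\simeq\Eapp(\MF)^{1/2}$. Every threshold $\tau\le\underline\beta$ declares the absent edge $(1,3)$ strong on a set of covariate values of probability at least $2^{-q-3}$.
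\item[(c)] Take the networks in Theorem~2 of LZM, with fixed width and depth $H\simeq\xi_n^{-q/(2m)}$, where $\xi_n=(\log^2n/n)^{m/(m+q)}$. For large $n$ one may take $D\simeq\xi_n^{-q/m}$, and then $\Err(\widehat\bbeta)\gtrsim\xi_n$.
\end{enumerate}
\end{cor}

Thus, at a fixed confidence level, the order in $n$ of their bound is attained, logarithms included. In Theorem~\ref{thm:edge}, \eqref{eq:model} is only a working model for nodes $2$ and $3$. The effect remains when every nodewise regression is correctly specified.

\begin{prop}\label{prop:well}
Let $\nu=1$, and let $\MF,D,n$ be as in Theorem~\ref{thm:edge}. There is a distribution in $\MP$, with $\bz$ uniform on $[0,1]^q$, under which $\langle\bbeta_j^*(\bz),\bx_{-j}\rangle$ minimizes $u\mapsto\E[\ell(u;x_j)|\bx_{-j},\bz]$ for every $j$. Each of the pairs $(x_1,x_3)$ and $(x_1,x_4)$ is independent given $\bz$ and the remaining nodes, and $\beta^*_{13}\equiv\beta^*_{14}\equiv0$. Yet part (iii) of Theorem~\ref{thm:edge} holds with $\widehat\beta_{13}+\widehat\beta_{14}$ in place of $\widehat\beta_{13}$.
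\end{prop}

The next result shows that no choice of architecture avoids the slow rate.

\begin{thm}[The exponent of network ERM]\label{thm:erm}\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:loss}, there are $r\lesssim1$ and $H\lesssim(n/\log n)^{q/(2\nu m+2q)}$ such that, for each distribution in $\MP$, with probability at least $1-1/n$ every ERM over $\MN(H,r)$ satisfies
\[
\ME(\widehat\bbeta)\lesssim(\log n/n)^{\frac{\nu m}{\nu m+q}}.
\]
\item[(b)] For the loss \eqref{eq:rho}, there are distributions $P_n\in\MP$ such that the following event has probability tending to one. For all $H\ge13$, all $r\ge14$ and every ERM $\widehat\bbeta$ over $\MN(H,r)$,
\[
\Err(\widehat\bbeta)\gtrsim n^{-\frac{\nu m}{\nu m+q}}(\log n)^{-3}.
\]
\end{enumerate}
\end{thm}

\begin{remark}
The distribution and the event in (b) are common to all these architectures. The bound therefore applies when $(H,r)$ is selected by cross-validation or by an oracle. Requiring a differentiable loss does not improve the exponent $m/(m+q)$ either, since $\rho_\nu$ is continuously differentiable for each $\nu>1$ and we may let $\nu\downarrow1$.
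\end{remark}

\paragraph{Improvement by other estimators.} A faster rate is possible if a larger network is constrained to stay near the smoothness class. Define
\[
\MN_\xi(H,r):=\big\{f\in\MN(H,r):\ \|f-g\|_\infty\le\xi\text{ for some }g\in\Hol\big\}.
\]

\begin{thm}[The minimax exponent]\label{thm:minimax}
Let $\zeta_n:=n^{-m/(2(\nu-1)m+q)}$, and let $n$ be large.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:loss}, there are $r\lesssim1$ and $H\lesssim\zeta_n^{-q/(2m)}$ such that, for each distribution in $\MP$, with probability at least $1-1/n$ every ERM over $\MN_{\zeta_n}(H,r)$ satisfies
\[
\ME(\widehat\bbeta)\lesssim n^{-\frac{2m}{2m+q}}+\zeta_n^\nu\log n.
\]
\item[(b)] For the loss \eqref{eq:rho}, with the infimum taken over all estimators,
\[
\inf_{\widehat\bbeta}\sup_{P\in\MP}\E\,\Err(\widehat\bbeta)\gtrsim n^{-\frac{2m}{2m+q}}+a_n^2,\qquad\text{where }a_n^2\simeq\zeta_n^\nu(\log n)^{-1-\nu-\frac{\nu}{2-\nu}}.
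\]
Moreover, for every test of $\beta^*_{13}\equiv0$ against $\beta^*_{13}\equiv a_n$, the two worst-case error probabilities over $\MP$ sum to at least $1-o(1)$.
\end{enumerate}
\end{thm}

\begin{remark}
For $\nu<2$, the term $\zeta_n^\nu$ is polynomially larger than the classical rate exactly when $m<q/2$. In that range, even an edge weight known to be constant cannot be estimated at the classical nonparametric rate. For example, let $\nu=1$, $m=2$ and $q=10$. The exponent is $1/6$ for network ERM and $1/5$ for the best estimator, compared with $2/7$ for a smooth loss.
\end{remark}

\section{Discussion}

For non-smooth losses, uniform approximation of the edge weights within $\xi$ guarantees their recovery only within $\xi^{\nu/2}$. The choice of loss is responsible. When $\bz$ is supported on $\MZ_0$, the noise at node $1$ in Theorem~\ref{thm:edge} is conditionally symmetric. Least squares then has the same target at that node, and the proof of Theorem~\ref{thm:erm}(a) bounds its squared error there by $O(\Eapp(\MF)^2+D\log n/n)$.

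Our results concern the dependence on $n$ for fixed $p$, and Theorems~\ref{thm:erm} and~\ref{thm:minimax} leave logarithmic gaps. Like the guarantees of LZM, these two theorems range over all covariate distributions. Their hard instances depend on $n$, and place $\bz$ on a grid and on a union of cubes, respectively. Corollary~\ref{cor:sharp}(b) concerns ordered pairs, as does Corollary~2 of LZM. It does not cover the symmetrization by the AND rule that they use in practice. Finally, the estimator in Theorem~\ref{thm:minimax}(a) requires knowledge of $m$, and we do not give an efficient algorithm for it.

\begin{thebibliography}{99}\small
\bibitem[Bartlett et~al.(2005)]{bartlett2005} P.~L. Bartlett, O.~Bousquet, and S.~Mendelson. Local Rademacher complexities. \emph{Ann. Statist.}, 33:1497--1537, 2005.
\bibitem[Bartlett et~al.(2019)]{bartlett2019} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20(63):1--17, 2019.
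\bibitem[Birg\'e and Massart(1993)]{birge1993} L.~Birg\'e and P.~Massart. Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields}, 97:113--150, 1993.
\bibitem[Bonnans and Shapiro(2000)]{bonnans2000} J.~F. Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.
\bibitem[Cai and Low(2011)]{cai2011} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39:1012--1041, 2011.
\bibitem[Fan et~al.(2024)]{fan2024} J.~Fan, Y.~Gu, and W.-X. Zhou. How do noise tails impact on deep ReLU networks? \emph{Ann. Statist.}, 52, 2024. arXiv:2203.10418.
\bibitem[Farrell et~al.(2021)]{farrell2021} M.~H. Farrell, T.~Liang, and S.~Misra. Deep neural networks for estimation and inference. \emph{Econometrica}, 89:181--213, 2021.
\bibitem[Kohler and Langer(2021)]{kohler2021} M.~Kohler and S.~Langer. On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.}, 49:2231--2249, 2021.
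\bibitem[Kolar et~al.(2010)]{kolar2010} M.~Kolar, A.~P. Parikh, and E.~P. Xing. On sparse nonparametric conditional covariance selection. In \emph{ICML}, 2010.
\bibitem[Lepski et~al.(1999)]{lepski1999} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.
\bibitem[Lin et~al.(2025)]{lin2025} J.~Lin, Y.~Zhang, and G.~Michailidis. Covariate-dependent graphical model estimation via neural networks with statistical guarantees. \emph{Trans. Mach. Learn. Res.}, 2025. arXiv:2504.16356.
\bibitem[Lu et~al.(2021)]{lu2021} J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53:5465--5506, 2021. arXiv:2001.03040.
\bibitem[Maiorov and Ratsaby(1999)]{maiorov1999} V.~Maiorov and J.~Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. \emph{Constr. Approx.}, 15:291--300, 1999.
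\bibitem[Neyman and Scott(1948)]{neyman1948} J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16:1--32, 1948.
\bibitem[Rakhlin et~al.(2017)]{rakhlin2017} A.~Rakhlin, K.~Sridharan, and A.~B. Tsybakov. Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli}, 23:789--824, 2017.
\bibitem[Rice(1986)]{rice1986} J.~Rice. Convergence rates for partially splined models. \emph{Statist. Probab. Lett.}, 4:203--208, 1986.
\bibitem[Shen et~al.(2021)]{shen2021} G.~Shen, Y.~Jiao, Y.~Lin, and J.~Huang. Robust nonparametric regression with deep neural networks. arXiv:2107.10343, 2021.
\bibitem[Stone(1982)]{stone1982} C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10:1040--1053, 1982.
\bibitem[Tsybakov(2009)]{tsybakov2009} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
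\bibitem[van~der Vaart and Wellner(1996)]{vw1996} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[van~der Vaart and Wellner(2011)]{vw2011} A.~W. van~der Vaart and J.~A. Wellner. A local maximal inequality under uniform entropy. \emph{Electron. J. Stat.}, 5:192--203, 2011.
\bibitem[Zhang and Li(2023)]{zhang2023} J.~Zhang and Y.~Li. High-dimensional Gaussian graphical regression models with covariates. \emph{J. Amer. Statist. Assoc.}, 118:2088--2100, 2023.
\bibitem[Zhou et~al.(2010)]{zhou2010} S.~Zhou, J.~Lafferty, and L.~Wasserman. Time varying undirected graphs. \emph{Mach. Learn.}, 80:295--319, 2010.
\end{thebibliography}

\appendix
\section{Technical Appendix}

\subsection{Technical Definitions and Useful Lemmas}

Define the entropy integral
\[
\MI_{\MF}(\delta):=\int_0^\delta\sqrt{1+\sup\nolimits_Q\log N(\epsilon,\MF,L_2(Q))}\,d\epsilon,
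\]
where $N$ is the covering number and $Q$ ranges over finitely supported probability measures. We use the following published results.
\begin{enumerate}
\item[(F1)] There is $r_0\lesssim1$ such that, for each $\xi\in(0,1)$ and some $H\lesssim\xi^{-q/(2m)}$, every member of $\Hol$ is uniformly within $\xi$ of a member of $\MN(H,r_0)$ \citep[Theorem~2]{kohler2021}.
\item[(F2)] ReLU networks with $W$ weights, $U$ units and $H$ layers have pseudo-dimension $O(\min\{WH\log W,WU\})$ \citep{bartlett2019}. Hence $d_P(\MN(H,r))\lesssim H^2r^2\min\{\log(2Hr),r\}$.
\item[(F3)] For integers $N_1,N_2\ge1$, every map $\{0,\dots,N_1^2N_2^2-1\}\to\{0,1\}$ is realized by a ReLU network of width $8N_1+6$ with $5N_2+7$ hidden layers \citep[Lemma~5.7]{lu2021}.
\item[(F4)] For $\epsilon\le1$, we have $\log N(\epsilon,\Hol,\|\cdot\|_\infty)\lesssim\epsilon^{-q/m}$. If $d_P(\MF)\le D$ with $D\ge1$, then $\log N(\epsilon,\MF,L_2(Q))\lesssim D\log(e/\epsilon)$ \citep[Theorems~2.7.1 and~2.6.7]{vw1996}.
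\item[(F5)] If $\mathcal G$ is uniformly bounded and $\E g^2\le\delta^2$ on $\mathcal G$, its expected Rademacher average is at most a constant times $\MI_{\mathcal G}(\delta)/\sqrt n+\MI_{\mathcal G}(\delta)^2/(n\delta^2)$ \citep[Theorem~2.1]{vw2011}.
\item[(F6)] Let $\mathcal G$ be uniformly bounded, with $\E g^2\lesssim\E g$. Suppose that the expected Rademacher average of $\{g:\E g^2\le\delta^2\}$ is $\lesssim\delta\delta_n$ for all $\delta\ge\delta_n$. Then, with probability at least $1-2e^{-y}$, all $g\in\mathcal G$ satisfy $\E g\le2\E_ng+C(\delta_n^2+y/n)$ and $\E_ng\le\frac32\E g+C(\delta_n^2+y/n)$, where $\E_n$ is the empirical mean \citep[Theorem~3.3]{bartlett2005}.
\end{enumerate}

\begin{lemma}\label{lem:oracle}
Let Assumptions~\ref{as:loss} and~\ref{as:dist} hold.
\begin{enumerate}
\item[(a)] For $\bff\in\MF^{p-1}$, put $u=\langle\bbeta_j^*(\bz),\bx_{-j}\rangle$ and $d=\langle\bff(\bz)-\bbeta_j^*(\bz),\bx_{-j}\rangle$. Then
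\[
\ME_j(\bff)\le\E[\ell(u+d;x_j)+\ell(u-d;x_j)-2\ell(u;x_j)]\lesssim\max\nolimits_k\|f_k-\beta^*_{jk}\|_\infty^\nu .
\]
\item[(b)] Suppose that $\MI_\MF(\delta_n)\le\sqrt n\,\delta_n^2$ and $\delta_n^2\ge\log n/n$. With probability at least $1-1/n$, for all $j$ and all $\bff,\bff'\in\MF^{p-1}$,
\[
\MR_{j,n}(\bff)\le\MR_{j,n}(\bff')+1/n\quad\Longrightarrow\quad\ME_j(\bff)\le3\ME_j(\bff')+C\delta_n^2 .
\]
If $d_P(\MF)\le D$ with $D\geq1$, one may take $\delta_n^2\simeq D\log n/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The middle expression in (a) equals $\ME_j(\bff)+\ME_j(2\bbeta_j^*-\bff)$, and the second summand is nonnegative. Assumption~\ref{as:loss} gives the last inequality.

For (b), let $\mathcal G$ consist of the functions $g=\ell(u+d;x_j)-\ell(u;x_j)$. The Lipschitz property and strong convexity at the minimizer \eqref{eq:target} give $\E g^2\le L^2\E d^2\le(2L^2/\alpha)\E g$. A product of $\epsilon/(Lp)$-covers of $\MF$ yields an $\epsilon$-cover of $\mathcal G$, so $\MI_{\mathcal G}\lesssim\MI_\MF$. By concavity, $\MI_\MF(\delta)\le\sqrt n\,\delta\delta_n$ for $\delta\ge\delta_n$. Hence (F5) verifies the hypothesis of (F6). Take $y=\log(2pn)$, apply the two inequalities of (F6) to $\bff$ and $\bff'$ respectively, and take a union bound over $j$. The last claim follows from (F4).
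\end{proof}

In the lower bounds, write $\rho=\rho_\nu$ and $\psi=\rho'$, with $\psi(0)=0$. A \emph{sign} is a uniform variable on $\{-1,1\}$. A law on $[-1,1]^p$ is \emph{admissible} if it is invariant under $\bx\mapsto-\bx$ and $\E\bx\bx^\top\succeq I/20$. Its \emph{target} is the array $B=(B_{jk})_{j\ne k}$ whose rows minimize the nodewise risks. These risks are $\frac1{10}$-strongly convex and have subgradient $-\E[\psi(x_j)\bx_{-j}]$ at zero. Therefore
\begin{equation}\label{eq:grad}
\|B_j\|_2\le10\,\big\|\E[\psi(x_j)\bx_{-j}]\big\|_2 .
\end{equation}
Since $\nu<2$, we also have
\begin{equation}\label{eq:lambda}
\lambda_0:=\psi(1/2)-\psi(1)/2=\nu(2^{1-\nu}-1/2)>0 .
\end{equation}

\begin{lemma}\label{lem:fill}
Let $Q_0$ be uniform on $\{\pm\frac12,\pm1\}^p$. For every array $B$ with $\|B\|_\infty\le c$, there is an admissible law $Q_B$ with target $B$ and $|dQ_B/dQ_0-1|\lesssim\|B\|_\infty$.
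\end{lemma}

\begin{proof}
Let $Y_B(\bx):=\big(\psi(x_j-\langle B_j,\bx_{-j}\rangle)x_k\big)_{j\ne k}$, with mean $\mu_B$ and covariance $\Sigma_B$ under $Q_0$. These are smooth in $B$ near zero, because the residuals stay away from zero. Also $\mu_0=0$.

Coordinates of $Y_0$ that belong to different unordered pairs are orthogonal. The functions $\psi(x_j)x_k$ and $\psi(x_k)x_j$ agree and are nonzero at $(1,1)$, and by \eqref{eq:lambda} they differ at $(1,\frac12)$. Hence $\Sigma_0$ is invertible. For small $B$, define
\[
dQ_B/dQ_0:=1-\mu_B^\top\Sigma_B^{-1}(Y_B-\mu_B).
\]
This function is even, integrates to one and equals $1+O(\|B\|_\infty)$. Since $\E_{Q_0}\bx\bx^\top=\frac58I$, the law $Q_B$ is admissible. Finally, $\E_{Q_B}Y_B=\mu_B-\Sigma_B\Sigma_B^{-1}\mu_B=0$, which is the first-order condition for $B$ to be the target.
\end{proof}

\paragraph{Cells.} For an integer $M$, split $[0,1]^q$ into $K=M^q$ cubes of side $1/M$. List their centers $\bz_0,\dots,\bz_{K-1}$ in lexicographic order. The \emph{core} of a cell is the concentric cube of half the side, and $\MZ_0$ is the union of the cores. Put $\xi:=c_0M^{-m}$.

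Fix a smooth $\chi:\R^q\to[0,1]$ that equals one on $[-\frac14,\frac14]^q$ and has compact support in $(-\frac12,\frac12)^q$. Suppose that $\|\bar B\|_\infty\le\frac12$ and $\|B^{(h)}-\bar B\|_\infty\le C_0\xi$ for all $h$. If $c_0$ is small in terms of $C_0$, scaling and disjointness of the supports show that the entries of
\begin{equation}\label{eq:interp}
B(\bz):=\bar B+\sum\nolimits_h(B^{(h)}-\bar B)\,\chi\big(M(\bz-\bz_h)\big)
\end{equation}
belong to $\Hol$. On the core of cell $h$, we have $B(\bz)=B^{(h)}$. In each application, $C_0$ does not depend on $c_0$.

\subsection{Proof of Theorem~\ref{thm:edge}}

Let $M$ be the least integer with $K=M^q\ge40D$, so that $\xi\simeq D^{-m/q}$. Put $a:=c_1\xi^{\nu/2}$, with $c_1$ chosen in Step~4. Since $\nu<2$, we have $\xi<a\le1/16$ when $D$ is large.

\paragraph{Step 1: the law on a core.} For $g=\pm\xi$, put $t=g/a$. Let $s,s',s'',x_5,\dots,x_p$ be independent signs. Define the law $G_g$ by choosing, independently of these, one of three equally likely regimes:
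\[
(x_1,x_2,x_3,x_4)=
\begin{cases}
(gs,\ s,\ ts,\ s''/2)&\text{(I)},\\
(gs+s'/2,\ s,\ -ts,\ s'')&\text{(II)},\\
(s'/2,\ 0,\ s,\ s'')&\text{(III)}.
\end{cases}
\]
The diagonal second moments are at least $1/6$, and the only nonzero cross moment is $\E x_1x_2=2g/3$. Thus $G_g$ is admissible. In all regimes,
\begin{equation}\label{eq:node1}
x_1=gx_2+(|x_4|-\tfrac12)s',\qquad\text{with $s'$ independent of }\bx_{-1}.
\end{equation}
This gives the independence and symmetry in (ii). It also shows that the first row of the target is $(g,0,\dots,0)$.

For $j\ge4$, we have $\E[\psi(x_j)\bx_{-j}]=0$ by sign symmetry. The same holds for $j=3$, since regimes I and II cancel and regime III contributes zero. For $j=2$, the only nonzero coordinate is $\E[\psi(x_2)x_1]=\frac23\psi(1)g$. By \eqref{eq:grad}, rows $3,\dots,p$ of the target vanish and row $2$ is $O(\xi)$.

\paragraph{Step 2: a sign pattern that $\MF$ cannot follow.} Let $\operatorname{sg}(y)=1$ for $y>0$ and $\operatorname{sg}(y)=-1$ otherwise. For each of the three covariate distributions in the theorem, conditionally on $\bz\in\MZ_0$ we can write $\bz=\bz_h+\boldsymbol w$, with $h$ uniform and independent of $\boldsymbol w$.

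For fixed $\boldsymbol w$, Sauer's lemma bounds the number of vectors $(\operatorname{sg}f(\bz_h+\boldsymbol w))_h$, $f\in\MF$, by $(eK/D)^D$. For independent signs $\sigma_h$, the sub-Gaussian maximal inequality gives
\[
\E_\sigma\sup_{f\in\MF}\E_{\boldsymbol w}\frac1K\sum_h\sigma_h\operatorname{sg}f(\bz_h+\boldsymbol w)\le\sqrt{\frac{2D\log(eK/D)}K}\le\frac12 .
\]
Fix $\sigma$ for which the supremum is at most $\frac12$, and write $\sigma(\bz)=\sigma_h$ on cell $h$. Then
\begin{equation}\label{eq:wrong}
\Prob_{\bz}\{\bz\in\MZ_0,\ \sigma(\bz)f(\bz)\le0\}\ge2^{-q-2}\qquad\text{for all }f\in\MF .
\end{equation}

Let $B^{(h)}$ be the target of $G_{\sigma_h\xi}$, and define $B(\bz)$ by \eqref{eq:interp} with $\bar B=0$. Given $\bz$, draw $\bx$ from $G_{\sigma_h\xi}$ on the core of cell $h$, and from $Q_{B(\bz)}$ outside the cores. The resulting distribution is in $\MP$, with $\bbeta^*=B(\cdot)$. All its coefficients are $O(\xi)$, so $\Eapp(\MF)\lesssim\xi$ because $0\in\MF$. By \eqref{eq:wrong}, $\Eapp(\MF)\ge\xi$. This proves (i) and (ii).

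\paragraph{Step 3: a constant fit with small risk.} Let $\bb^\circ$ put weight $a$ on $x_3$ and zero on the other nodes. Apply Lemma~\ref{lem:oracle}(a), with $d=ax_3-\beta^*_{12}(\bz)x_2$. In regime I, $d=(at-g)s=0$. In regimes II and III, and outside the cores, we have $|\varepsilon_1|\ge\frac12-\xi$ and $|d|\le2a$. Since $\rho''$ is bounded away from the origin, $\ME_1(\bb^\circ)\lesssim a^2$.

The condition on $n$, with $C$ large in terms of $c_1$, gives $D\log n/n\le a^2$. By Lemma~\ref{lem:oracle}(b), with probability at least $1-1/n$ every $\widehat\bbeta_1$ as in (iii) satisfies
\begin{equation}\label{eq:small}
\ME_1(\widehat\bbeta_1)\le C_1a^2,
\end{equation}
where $C_1$ does not depend on $c_1$.

\paragraph{Step 4: small risk requires the absent edge.} By \eqref{eq:node1} and Jensen's inequality, each regime makes a nonnegative contribution to $\ME_1$. So does every $\bz\notin\MZ_0$. Keep only regime I, and average over $s'',x_5,\dots,x_p$ by Jensen's inequality. This gives
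\[
\ME_1(\widehat\bbeta_1)\ge\frac13\,\E_{\bz}\Big[\mathbf 1\{\bz\in\MZ_0\}\,\big|\sigma(\bz)\widehat\beta_{12}(\bz)-\xi+\xi\widehat\beta_{13}(\bz)/a\big|^\nu\Big].
\]
If $\sigma\widehat\beta_{12}\le0$ and $\widehat\beta_{13}\le a/2$, the absolute value is at least $\xi/2$. By \eqref{eq:small}, such points of $\MZ_0$ have probability at most $12C_1c_1^2$. Choose $c_1$ to make this at most $2^{-q-3}$. Comparison with \eqref{eq:wrong} yields
\[
\Prob_{\bz}\{\bz\in\MZ_0,\ \widehat\beta_{13}(\bz)>a/2\}\ge2^{-q-3},
\]
which proves (iii). \qed

\subsection{Proofs of Corollary~\ref{cor:sharp} and Proposition~\ref{prop:well}}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Every ERM meets the condition in Theorem~\ref{thm:edge}(iii), since $\MF$ contains the constants. Thus $\Err(\widehat\bbeta)\gtrsim D^{-m/q}$, and (a) and (b) follow from parts (i) and (iii). For (c), (F2) allows $D\simeq H^2\simeq\xi_n^{-q/m}$. Then $D^{1+m/q}\simeq n/\log^2n$, so the condition on $n$ holds eventually.
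\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:well}]
Take $M,\xi,a,\sigma$ as in the preceding subsection. Put $g=g(\bz):=\xi\sum_h\sigma_h\chi(M(\bz-\bz_h))$ and $t=g/a$. Let $s,s',x_5,\dots,x_p$ be independent signs. Independently, let $\eta=1$ with probability $5/6$ and $\eta=-1$ otherwise. Given $\bz$, set
\[
(x_1,x_2,x_3,x_4)=
\begin{cases}
(gs,\ s,\ ts,\ ts)&\text{with probability }1/10,\\
(gs',\ 0,\ ts,\ ts)&\text{with probability }6/10,\\
(s'/2,\ 0,\ s,\ \eta s)&\text{with probability }3/10.
\end{cases}
\]
As $g,t\to0$, the least eigenvalue of the second moment matrix tends to $3/40$. The law is therefore admissible for large $D$.

Given $\bz$, the pair $(x_2,x_3)$ determines the regime, and so does $(x_2,x_4)$. Within a regime, $x_1-gx_2$ is a fixed multiple of $s'$. This proves both independence claims and shows that $gx_2$ is the optimal predictor of $x_1$.

For the other nodes we use a subgradient criterion. Suppose that $y=y_0$ with probability $1-\epsilon$, and that $|y-y_0|\le k$ always. Then $y_0$ minimizes $u\mapsto\E\rho_1(u-y)$ whenever $(1+2k)\epsilon\le1-\epsilon$. Given the other nodes, $x_2\neq0$ has probability at most $1/4$, so the optimal predictor of $x_2$ is $0$. Given all nodes but $x_3$, or all nodes but $x_4$, the event $x_3\ne x_4$ has probability at most $1/6$. Hence $x_3$ and $x_4$ are the optimal predictors of each other. The remaining nodes have optimal predictor $0$. Thus $\beta^*_{12}=g$ and $\beta^*_{34}=\beta^*_{43}=1$, all other coefficients vanish, and the distribution is in $\MP$.

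The conditional excess risks of $\bb^\circ$ in the three regimes are $0$, $g^2$ and $a^2$. Hence \eqref{eq:small} holds again. The first regime gives
\[
\ME_1(\widehat\bbeta_1)\ge\frac1{10}\,\E_{\bz}\Big[\mathbf 1\{\bz\in\MZ_0\}\,\big|\sigma\widehat\beta_{12}-\xi+\xi(\widehat\beta_{13}+\widehat\beta_{14})/a\big|\Big].
\]
The argument of Step~4, with a smaller $c_1$ if needed, completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:erm}}

\paragraph{Part (a).} Apply (F1) with accuracy $\xi=(\log n/n)^{m/(\nu m+q)}$. By (F2), the pseudo-dimension is $\lesssim\xi^{-q/m}$. Lemma~\ref{lem:oracle} gives $\ME(\widehat\bbeta)\lesssim\xi^\nu+\xi^{-q/m}\log n/n\lesssim\xi^\nu$.

\paragraph{Part (b), small networks.} Let
\[
D=\big\lfloor c_2(n/\log n)^{q/(\nu m+q)}\big\rfloor,\qquad S=\lfloor c_3D/\log n\rfloor,\qquad \MF=\bigcup\nolimits_{H^2r^2\le S}\MN(H,r).
\]
The union has at most $S$ members. By (F2), each has pseudo-dimension at most some $D'\simeq S\log S$. If $\MF$ pseudo-shatters $k\ge D'$ points, Sauer's lemma gives $2^k\le S(ek/D')^{D'}$, so $k\lesssim D'$. Hence $d_P(\MF)\le D$ for small $c_3$.

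For small $c_2$, Theorem~\ref{thm:edge} applies to $\MF$. Let $P_n$ be the distribution constructed in its proof, with $\bz$ uniform on the $K\simeq D$ centers. Each $\MN(H,r)$ contains the constants. So, with probability at least $1-1/n$, all ERMs over all architectures with $H^2r^2\le S$ satisfy
\[
\Err(\widehat\bbeta)\gtrsim D^{-\nu m/q}\gtrsim n^{-\nu m/(\nu m+q)}.
\]

\paragraph{Part (b), large networks.} Under the same $P_n$, consider node $4$, for which $\bbeta_4^*=0$. Put $K'=\lfloor S/357^2\rfloor-1$, so that $K'\simeq K/\log n$. Define
\[
V_h:=\frac Kn\sum_{i:\,\bz^i=\bz_h}\psi(x_4^i)\,\bx^i_{-4},
\]
and let $V_{h,2}$ be its coordinate for node $2$.

The ratio $n/K$ grows polynomially. By the Chernoff bound, with probability tending to one each center receives at most $2n/K$ observations, of which at least $n/(2K)$ have $x_2\ne0$. On this event, condition on everything except the signs $s''$. The $V_h$ are then independent Rademacher sums. Khintchine's inequalities give $\E\|V_h\|_2^4\lesssim(K/n)^2$ and $\E(V_{h,2})_+\gtrsim\sqrt{K/n}$. By Chebyshev's inequality, with probability tending to one,
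\begin{equation}\label{eq:V}
\frac1K\sum_h\|V_h\|_2^2\le\frac{CK}n,\qquad\sum_{h<K'}(V_{h,2})_+\ge cK'\sqrt{\frac Kn}.
\end{equation}
None of these events depends on the architecture.

Let $H\ge13$, $r\ge14$ and $H^2r^2>S$. Take $N_1=\lfloor(r-6)/8\rfloor\ge r/21$ and $N_2=\lfloor(H-8)/5\rfloor\ge H/17$, so that $N_1^2N_2^2\ge K'+1$. The index $h$ is an affine function of $\bz_h$, so one hidden layer computes $\min\{h,K'\}$. By (F3), for each $\epsilon\in(0,\frac14]$ there is $f\in\MN(H,r)$ with
\[
f(\bz_h)=\epsilon\,\mathbf 1\{h<K',\ V_{h,2}>0\}\qquad\text{for all }h.
\]
Unused layers pass these nonnegative values unchanged. Let $\bff$ put weight $f$ on $x_2$ and zero on the other nodes. Since $|x_4|\ge\frac12$, Taylor's theorem and the bound on the cell counts give
\[
\MR_{4,n}(\bff)-\MR_{4,n}(0)\le-\frac\epsilon K\sum_{h<K'}(V_{h,2})_++C\epsilon^2\frac{K'}K .
\]
Take $\epsilon$ to be a small multiple of $\sqrt{K/n}$. By \eqref{eq:V}, the right side is at most $-cK'/n$.

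On the other hand, convexity, the Cauchy--Schwarz inequality and \eqref{eq:V} show that
\[
\MR_{4,n}(\widehat\bbeta_4)-\MR_{4,n}(0)\ge-\frac1K\sum_h\langle\widehat\bbeta_4(\bz_h),V_h\rangle\ge-C\Big(\frac Kn\,\E_{\bz}\|\widehat\bbeta_4(\bz)\|_2^2\Big)^{1/2}.
\]
For an ERM, the left side is at most $(1-cK')/n$. Since $K'\to\infty$, we conclude that
\[
\Err(\widehat\bbeta)\gtrsim\frac{K'^2}{Kn}\simeq\frac D{n\log^2n}\gtrsim n^{-\frac{\nu m}{\nu m+q}}(\log n)^{-3}.
\]
Together with the bound for small networks, this proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:minimax}(a)}

Choose $(H,r)$ from (F1) with accuracy $\zeta=\zeta_n$, and let $\MF=\MN_\zeta(H,r)$. Each $\beta^*_{jk}$ is within $\zeta$ of a member of $\MF$, and $d_P(\MF)\lesssim\zeta^{-q/m}$ by (F2). By (F4), the entropy of $\MF$ is $\lesssim\zeta^{-q/m}\log(e/\epsilon)$ for $\epsilon\le2\zeta$. For $\epsilon>2\zeta$ it is $\lesssim\epsilon^{-q/m}$, because an $\epsilon/2$-cover of $\Hol$ covers $\MF$ within $\epsilon$. Integration gives, for $\delta\le1$,
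\[
\MI_\MF(\delta)\lesssim\zeta^{1-q/(2m)}\log n+\delta^{1-q/(2m)}.
\]
Since $\zeta^{1-q/(2m)}=\sqrt n\,\zeta^\nu$, Lemma~\ref{lem:oracle}(b) applies with $\delta_n^2=C(\zeta^\nu\log n+n^{-2m/(2m+q)})$. Lemma~\ref{lem:oracle}(a) supplies a comparator with excess risk $\lesssim\zeta^\nu$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}(b)}

Throughout, $\bz$ is uniform on $\MZ_0$. For the classical term, take $M=\lceil n^{1/(2m+q)}\rceil$. On the core of cell $h$, use the law $Q_B$ with $B_{12}=\sigma_h\xi$ and all other entries zero, where $\sigma\in\{-1,1\}^K$. These distributions belong to $\MP$ by \eqref{eq:interp}. By Lemma~\ref{lem:fill}, two sample laws that differ in one sign have squared Hellinger distance $\lesssim n\xi^2/K\le c_0^2$. For small $c_0$, Assouad's lemma \citep[Theorem~2.12]{tsybakov2009} gives the lower bound $c\xi^2\simeq n^{-2m/(2m+q)}$.

For the second term, put $\kappa=\nu-1$ and $M=\lceil n^{1/(2\kappa m+q)}\rceil$. Then $\xi\simeq\zeta_n$, $K\lesssim n$ and $n\xi^{2\kappa}/K\lesssim1$. With small constants $c_4,c_5$, define
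\[
J=\lceil\log n\rceil,\quad\Delta=\xi/J,\quad w_l=l\Delta,\quad\omega=c_4\Delta J^{-1/(1-\kappa)},\quad a^2=c_5\omega^\nu/J,\quad t=\omega/(2a).
\]
The number $a=a_n$ has the order stated in the theorem. Both $a$ and $t$ tend to zero, since $\nu<2$.

\paragraph{Step 1: a family that is affine in a nuisance parameter.} For $|\theta|\le\frac14$, let $\eta$ have the law
\[
\Prob(\eta=\pm\tfrac12)=\tfrac14(1\pm2\theta),\qquad\Prob(\eta=\pm1)=\tfrac14(1\mp\theta).
\]
Then $\E\eta=0$, while $\E\psi(\eta)=\lambda_0\theta$ with $\lambda_0$ as in \eqref{eq:lambda}. Let $l$ be uniform on $\{1,\dots,J\}$, and let $s,s',x_4,\dots,x_p$ be signs, with all these variables independent. For a constant $\pi\le\frac12$ chosen in Step~2, define $T_\theta$ by
\[
(x_1,x_2,x_3)=
\begin{cases}
s\,(w_l+s'\omega,\ 1,\ (-1)^ls't)&\text{with probability }\pi,\\
s\,(\eta,\ 1,\ 0)&\text{with probability }(1-\pi)/2,\\
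(s'/2,\ 0,\ s)&\text{with probability }(1-\pi)/2 .
\end{cases}
\]
This law is symmetric, and the last two regimes give the second moment bound required for admissibility. Moreover, $dT_\theta/dT_0=1+\theta\varphi$, where $|\varphi|\le2$ and $\E_{T_0}\varphi=0$.

For $j\ge2$, the only coordinates of $\E[\psi(x_j)\bx_{-j}]$ that can be nonzero are
\[
\E[\psi(x_2)x_1]=\pi\psi(1)\E w_l,\qquad\E[\psi(x_3)x_1]=\pi\psi(t)\,\omega\,\E(-1)^l .
\]
By \eqref{eq:grad}, rows $2,\dots,p$ of the target are $O(\xi)$. In row $1$, the weights on $x_4,\dots,x_p$ vanish by Jensen's inequality. The weights $(u,v)$ on $(x_2,x_3)$ minimize $F(u,v)+W_\theta(u)$, where, with $\omega_l=\omega-(-1)^ltv$,
\begin{align*}
F(u,v)&=\frac\pi{2J}\sum_{l=1}^J\big[\rho(u-w_l+\omega_l)+\rho(u-w_l-\omega_l)\big]+\frac{1-\pi}4\big[\rho(\tfrac12+v)+\rho(\tfrac12-v)\big],\\
W_\theta(u)&=\frac{1-\pi}2\,\E\rho(u-\eta).
\end{align*}
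Let $v(u)$ minimize $F(u,\cdot)$. This function does not depend on $\theta$, and the joint minimizer has the form $(u_\theta,v(u_\theta))$. By strong convexity, both $u\mapsto v(u)$ and $\theta\mapsto u_\theta$ are continuous.

\paragraph{Step 2: $u_\theta$ sweeps $[0,\xi]$.} For $u\in[0,\xi]$, each loss term in the sum is minimized at a point with $|tv|\le2\xi$, and the last bracket is minimized at $v=0$. Hence $|tv(u)|\le2\xi$. For $|tv|\le2\xi$, the residuals in the sum are at most $4\xi$ in absolute value. The convex function $u\mapsto\min_vF(u,v)$ is therefore $\pi\psi(4\xi)$-Lipschitz on $[0,\xi]$. On the same interval,
\[
W_\theta'(u)=-\tfrac{1-\pi}2\lambda_0\theta+O(\xi).
\]
Put $\theta_*=C_2(\pi\psi(4\xi)+\xi)$, with $C_2$ large and independent of $\pi$. The convex function $\min_vF(\cdot,v)+W_\theta$ is then strictly decreasing on $[0,\xi]$ for $\theta=\theta_*$, and strictly increasing there for $\theta=-\theta_*$. Thus
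\begin{equation}\label{eq:sweep}
u_{-\theta_*}\le0,\qquad u_{\theta_*}\ge\xi .
\end{equation}
Fix $\pi$ small enough that $\theta_*\le\frac14$ for large $n$. Note that $\theta_*\lesssim\xi^\kappa$.

\paragraph{Step 3: $v(u)$ oscillates.} Evaluate $\partial_vF$ at $u=w_k$ and $v=(-1)^ka$, for $1\le k\le J$. There $\omega_k=\omega/2$ and every $\omega_l$ lies in $[\omega/2,3\omega/2]$. We may assume $3\omega\le\Delta$, so no residual vanishes. The derivative of the first part of $F$ is
\[
-\frac{\pi t}{2J}\sum_l(-1)^l\big[\psi(w_k-w_l+\omega_l)-\psi(w_k-w_l-\omega_l)\big].
\]
The bracket with $l=k$ equals $2\psi(\omega/2)\ge\omega^\kappa$. For $|y|\ge\Delta/2$ we have $0\le\psi'(y)\lesssim\Delta^{\kappa-1}$. So, for small $c_4$, the absolute values of the other brackets sum to at most
\[
CJ\omega\Delta^{\kappa-1}=Cc_4^{1-\kappa}\omega^\kappa\le\omega^\kappa/2 .
\]
The second part of $F$ has derivative $O(a)$. For small $c_5$, it follows that
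\[
(-1)^k\,\partial_vF\big(w_k,(-1)^ka\big)\le-\frac{\pi\omega^\nu}{8Ja}+Ca<0 .
\]
By convexity, $(-1)^kv(w_k)>a$.

For $k=1,\dots,J-1$, the intermediate value theorem now gives $\bar u_k\in(w_k,w_{k+1})$ with $v(\bar u_k)=0$ for odd $k$ and $v(\bar u_k)=a$ for even $k$. Let $\theta_k$ be the least $\theta\ge-\theta_*$ with $u_\theta=\bar u_k$. By \eqref{eq:sweep} and continuity, these points exist and satisfy $-\theta_*<\theta_1<\dots<\theta_{J-1}<\theta_*$.

\paragraph{Step 4: two indistinguishable mixtures.} The divided difference weights $\prod_{k'\ne k}(\theta_k-\theta_{k'})^{-1}$ alternate in sign and annihilate all polynomials of degree at most $J-3$. Normalize their positive and negative parts. This gives probability measures $\Lambda_0$ on the $\theta_k$ with $k$ odd, and $\Lambda_1$ on those with $k$ even, whose moments agree up to order $J-3$.

Under hypothesis $b\in\{0,1\}$, draw a parameter $\theta$ from $\Lambda_b$ independently for each cell, and use $T_\theta$ on its core. On every core, the $(1,3)$ entry of the target is exactly $ba$, and all other entries are $O(\xi)$. By \eqref{eq:interp}, every distribution so obtained belongs to $\MP$ and has $\beta^*_{13}\equiv ba$.

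Condition on $\bz^1,\dots,\bz^n$. The two mixtures are then products over cells. In a cell with $N$ observations, the difference of their densities with respect to $T_0^{\otimes N}$ is
\[
\sum_{A\subseteq\{1,\dots,N\},\ |A|\ge J-2}\Big(\int\theta^{|A|}\,d(\Lambda_1-\Lambda_0)\Big)\prod_{i\in A}\varphi(\bx^i).
\]
The products are orthogonal in $L_2(T_0^{\otimes N})$. The squared total variation distance in this cell is therefore at most $\sum_{k\ge J-2}\binom Nk(4\theta_*^2)^k$.

Now $N$ is binomial with parameters $n$ and $1/K$, so $\E\binom Nk\le(n/K)^k/k!$. Also $n\theta_*^2/K\lesssim1$. Summing over cells and using Jensen's inequality, we bound the total variation distance between the two mixtures by
\[
K\Big(\sum_{k\ge J-2}\frac{C^k}{k!}\Big)^{1/2}\lesssim n\exp(-c\log n\log\log n)\longrightarrow0 .
\]
This proves the testing claim.

Finally, any estimator yields a test, by choosing the constant in $\{0,a\}$ that is closer to $\widehat\beta_{13}$ in $L_2(\Prob_{\bz})$. When this test errs, $\Err(\widehat\bbeta)\ge a^2/(4p)$. The minimax risk is therefore $\gtrsim a^2$. \qed

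\end{document}
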